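# Four regret rates for online comparative learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online comparative learning, introduced by Hu and Peale (ITCS, 2023). The labels come from an unknown member of a source class $S$, and the learner competes with the best member of a benchmark class $B$. The mutual Littlestone dimension is known to decide whether sublinear regret is possible. It does not determine the rate: the known bounds allow anything between a constant and $\sqrt{T\log T}$.

We determine the rate for every pair of binary classes. The minimax regret is bounded, or of order $\log T$, $\sqrt T$ or $T$. All four cases occur, and each is characterized by combinatorial conditions.

Our algorithms build on an idea of Bousquet and Zhivotovskiy: predict the midpoint of two classifiers where they disagree, and let the gain on these instances pay for aggregation. The same idea removes the logarithm from the general upper bound, giving regret $O(\sqrt{dT})$ for mutual Littlestone dimension $d$.

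## 1 Introduction

In online classification a hypothesis class can describe how the labels are generated, or it can serve as the standard of comparison. Comparative learning [14] gives these roles to two different classes $S,B\subseteq\{0,1\}^{\mathcal X}$.

In round $t$ the learner sees $x_t\in\mathcal X$, chooses the probability $p_t\in[0,1]$ of predicting $1$, and then sees the label $y_t$. A sequence of examples is *admissible* if some $s\in S$ satisfies $s(x_t)=y_t$ for all $t$. We write $L(p)=\sum_t|p_t-y_t|$ for the expected number of mistakes, and $L(b)$ for the number of mistakes of $b\in B$. The minimax regret is

$$
R_T=\inf_{\text{learners}}\ \sup\ \Big(L(p)-\min_{b\in B}L(b)\Big),
$$

where the supremum is over admissible sequences of length at most $T$. We ask how $R_T$ can grow with $T$, and which properties of $(S,B)$ decide its growth.

### 1.1 Regret Rates in Comparative Learning

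**Known results.**

- **Realizable setting.** If $S=B$ has finite Littlestone dimension, the regret is bounded [16].
- **Agnostic setting.** If the labels are unrestricted and $B$ has Littlestone dimension $d\le T$, the regret is $\Theta(\sqrt{dT})$ [1, 4].
- **Two classes.** Let $d$ be the *mutual Littlestone dimension*, the largest depth of a tree shattered by both $S$ and $B$. The bounds of Hu and Peale [14] give, for $T\geq2$,

$$
\min\{d,T\}\ \lesssim\ R_T\ \lesssim\ \sqrt{dT\log T}. \tag{1}
$$

The bounds (1) leave open which pairs behave like realizable problems, which behave like agnostic ones, and whether other behaviour is possible. Table 1 gives the answer. It uses two further parameters, the *sequential diameter* $D\ge d$ and the *comb number* $K$.

| Condition | Order of $R_T$ according to (1) | Order of $R_T$ (Theorem 3.1) |
|---|---|---|
| $d=\infty$ | $T$ | $T$ |
| $d<\infty$, $D=\infty$ | between $1$ and $\sqrt{T\log T}$ | $\sqrt T$ |
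| $D<\infty$, $K=\infty$ | between $1$ and $\sqrt{T\log T}$ | $\log T$ |
| $D<\infty$, $K<\infty$ | between $1$ and $\sqrt{T\log T}$ | $1$ |

*Table 1: Growth of the regret for a fixed pair with $d\ge1$. If $d=0$, the regret is zero.*

### 1.2 Our Approach

Bousquet and Zhivotovskiy [6] obtain fast rates for misspecified classification from i.i.d. data. They aggregate midpoints of pairs of classifiers and read the value $1/2$ as an abstention. If abstaining costs slightly less than guessing, the saving is proportional to the size of the disagreement set, and it absorbs the estimation error. They then replace the abstentions by labels learned on that set.

Our learner is offered no discount for abstaining. We find three ways to obtain such a saving anyway.

1. **Resolving a midpoint.** Fix $b_0\in B$. If $D$ is finite, the source can be learned where $b$ disagrees with $b_0$. This gives an expert that errs only when both of them err. Such experts can be aggregated at a fast rate. Naming the right one costs $D\log T$ bits.

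2. **Abstaining where the benchmark is wrong.** If $K$ is also finite, we construct two predictors such that the benchmark errs in all but a bounded number of the rounds in which they disagree. Their midpoint gains a constant in each of those rounds. This gain pays for naming the expert, and $T$ disappears from the bound.

3. **Hedging along a chain.** In the general case we approximate the benchmark at several scales. The approximations are uncontrolled in the rounds where the benchmark errs, which obstructs the usual chaining argument. Moving slightly towards the midpoint of two consecutive approximations cancels the cost of these rounds.

### 1.3 Structure of the Paper

1. Section 2 introduces $D$ and $K$ and presents the algorithms with logarithmic and bounded regret.
2. Section 3 states the classification and gives examples. It also relates $D$ to ordinary Littlestone dimensions and improves (1).
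3. Sections 4 and 5 contain the proofs.
4. Section 6 discusses earlier work and the origin of our tools.

### 1.4 Basic Notation and Setup

Both classes are nonempty, and $\lesssim$ hides an absolute constant. The probabilities $p_t$ are deterministic functions of the past and of $x_t$. Any further randomness can be averaged out, because $|p-y|$ is affine in $p\in[0,1]$.

Allowing sequences shorter than $T$ is only a convenience. A sequence with positive regret can be extended by repeating an example on which the best benchmark is correct, and this does not decrease the regret.

Fix an *anchor* $b_0\in B$. By flipping all labels and hypotheses on $\{b_0=1\}$, **we assume that $b_0\equiv0$**. Put $\sigma_t=2y_t-1$. The *gain* of predictions $f_t\in[0,1]$ is

$$
G(f)=\sum_t\sigma_tf_t=L(b_0)-L(f).
$$

The regret is therefore $\max_bG(b)-G(p)$.

For a class $V$, let $V_{x,y}=\{v\in V:v(x)=y\}$. A *tree* is a complete binary tree whose internal nodes carry instances and whose two outgoing edges carry the labels $0$ and $1$. Each branch is thus a sequence of examples. A class *shatters* the tree if it realizes every branch. Its Littlestone dimension $\mathrm{Ldim}$ is the supremum of the depths of the trees it shatters.

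We define our parameters recursively on pairs $V\subseteq S$, $A\subseteq B$. Each equals $-1$ if $V$ or $A$ is empty, is at least $0$ otherwise, and may be infinite. For the mutual Littlestone dimension the recursion is, for $k\ge0$,

$$
d(V,A)\ge k+1\iff \exists x:\quad d(V_{x,0},A_{x,0})\ge k\ \text{ and }\ d(V_{x,1},A_{x,1})\ge k,
$$

and $d=d(S,B)$. Induction on $k$ shows that this parameter, and each one defined below, cannot increase when $V$ or $A$ shrinks.

## 2 Fast Rates for Pairs with a Finite Diameter

**Definition 2.1 (Sequential diameter).** Let

$$
D(V,A)\ge k+1\iff \exists x:\quad D(V_{x,0},A)\ge k\ \text{ and }\ D(V_{x,1},A_{x,1})\ge k,
$$

and set $D=D(S,B)$.

Equivalently, $D\ge k$ if $S$ shatters a tree of depth $k$ in which every branch has a benchmark $b$ equal to $1$ at all its positive examples. This says that the midpoint of $b$ and $b_0$ is correct on the branch whenever it does not abstain. In particular, $d\le D$.

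**Theorem 2.2.** *If $D<\infty$, then for every $T$ there is a learner such that, on every admissible sequence of length at most $T$ and for every $b\in B$,*

$$
L(p)\le\big|\{t:b(x_t)=b_0(x_t)\ne y_t\}\big|+D\log_2(T+1).
$$

*In particular, $R_T\le D\log_2(T+1)$.*

The proof is in Section 4.2. It uses the following variant of the Prod forecaster [8]. An *expert* is any rule that produces $e_t\in[0,1]$ from the past and $x_t$.

> **Algorithm 2.3 (Aggregation around the anchor).** The input is a countable family of experts, a prior $\pi$ on it, and $\eta\in(0,1]$. Start with weights $w_e=\pi_e$. In round $t$:
>
> - Let $q_t$ be the weighted average of the predictions $e_t$, or $0$ if all weights vanish.
> - Predict $p_t=\log_{1+\eta}(1+\eta q_t)$.
> - Multiply each $w_e$ by $1+\eta\sigma_te_t$.

### 2.1 An Algorithm that Abstains Between Two Votes

The logarithm in Theorem 2.2 is sometimes necessary. Suppose that the adversary can present a long run of instances with uncertain labels, all of which some benchmark predicts to be positive. Suppose also that after the first negative label it can start a new run, with a benchmark that is correct on all negative examples so far. Among $T$ random labels, some run then survives for about $\log_2T$ rounds. The next definition describes this situation.

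**Definition 2.4 (Comb number).** Fix $m\ge1$. We let $r_m(V,A)\ge k+1$ if there are $x_1,\dots,x_m$ such that

1. some $s\in V$ and some $b\in A$ equal $1$ at all of $x_1,\dots,x_m$;
2. for every $j\le m$ we have $r_m(V^{(j)},A_{x_j,0})\ge k$, where
$$
V^{(j)}=\{v\in V:v(x_1)=\dots=v(x_{j-1})=1,\ v(x_j)=0\}.
$$

The *comb number* is $K=\sup\{m\ge1:r_m(S,B)\ge m\}$, with $\sup\emptyset=0$.

Truncating the runs shows that $r_m$ is nonincreasing in $m$. Hence $K=\infty$ implies $r_m(S,B)=\infty$ for every $m$. When $D$ is finite, this is the only obstacle to bounded regret.

**Theorem 2.5.** *If $D$ and $K$ are finite, Algorithm 2.6 has regret at most $9(D+K^2+2K)$ on every admissible sequence, whatever its length.*

> **Algorithm 2.6.** Put $r=r_{K+1}$ and $M=D+K^2+2K$. There is one expert for each set $J$ of at most $M$ positive integers. It starts from $(V,A)=(S,B)$ and treats each example $(x,y)$ as follows.
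>
> - Compute the votes
> $$u=\mathbf 1\big[r(V_{x,0},A_{x,0})<r(V,A)\big],\qquad v=\mathbf 1\big[D(V_{x,0},A)<D(V,A)\big].$$
> - Predict $(u+v)/2$. If $u\ne v$, we say that the expert *abstains*.
> - After seeing $y$, replace $V$ by $V_{x,y}$. If this round is the expert's $h$-th abstention and $h\in J$, also replace $A$ by $A_{x,y}$.
>
> Run Algorithm 2.3 on these experts with $\eta=1/2$ and $\pi_J\propto(10/11)^{\max J}$, where $\max\emptyset=0$.

The set $J$ guesses the abstentions at which the benchmark is correct. Its elements count abstentions rather than rounds. The cost of the guess can therefore be charged to the gain from abstaining.

## 3 The Four Rates

### 3.1 Necessary and Sufficient Conditions

We can now state the main result.

**Theorem 3.1.** *For any nonempty $S,B\subseteq\{0,1\}^{\mathcal X}$, exactly one of the following holds.*

1. *$d=\infty$, and $R_T=T/2$.*
2. *$d<\infty$ and $D=\infty$, and $\sqrt{T/8}\le R_T\le460\sqrt{dT}$.*
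3. *$D<\infty$ and $K=\infty$, and $(1-o(1))\log_2T\le R_T\le D\log_2(T+1)$.*
4. *$D<\infty$ and $K<\infty$, and $0\le R_T\le9(D+K^2+2K)$.*

The proof is in Section 5.1. It follows that no pair has regret of order $\log\log T$, $T^{1/3}$ or $\sqrt{T\log T}$. Since $R_T$ does not depend on the anchor, neither does the case to which a pair belongs.

**Example 3.2 (Deterministic labels).** Let $S=\{0,1\}^{\mathcal X}$. The instances on a branch of a shattered tree are distinct, as are those of a run in Definition 2.4. It follows that $K\le D=\sup_b|\{b\ne b_0\}|$.

Thus the regret is bounded exactly when $B$ has finite combinatorial diameter in the sense of [5, 6]. Otherwise it is at least $\sqrt{T/8}$. If $\mathcal X$ is infinite and $B$ consists of the two constant functions, then $d=1$ and we are in the second case.

**Example 3.3 (The logarithmic rate).** View $\mathcal X=\mathbb N\times\mathbb N$ as a collection of rows. Let $S$ consist of the functions with at most one zero in each row. Let $B$ consist of the indicators of unions of at most $j$ rows, where $j\geq1$. Using a new row for each run shows that $K=\infty$.

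We also have $D\le2j$. In a tree witnessing $D\geq k$, follow the edge $1$ at the first visit to a row and the edge $0$ at later visits. The resulting branch is admissible, so it visits each row at most twice. One benchmark covers its positive examples, so it visits at most $j$ rows.

Running the adversary of Section 5.1 in $j$ phases of at most $\lfloor T/j\rfloor$ rounds, and taking the union of the rows with a completed run, gives for fixed $j$

$$
(1-o(1))\,j\log_2T\le R_T\le2j\log_2(T+1).
$$

So the coefficient in Theorem 2.2 is optimal up to a factor of two.

**Remark 3.4.** Predictions strictly between $0$ and $1$ are essential in Example 3.3. Against a learner with $p_t\in\{0,1\}$, present new points of a row, set $y_t=1-p_t$, and change rows after each zero. If there are $Z$ zeros and the longest run of ones has length $\ell$, then $(Z+1)(\ell+1)\ge T+1$. The regret against the row of that run is at least $Z+\ell-1\ge2\sqrt{T+1}-3$.

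### 3.2 A Static Form of the Diameter

The boundary between fast and slow rates can also be described by ordinary Littlestone dimensions. Let

$$
\Delta=\sup_{b\in B}\ \mathrm{Ldim}\big(S|_{\{b\ne b_0\}}\big).
$$

**Proposition 3.5.** *$D$ is finite if and only if both $d$ and $\Delta$ are finite.*

A pair with sublinear regret therefore has regret $O(\log T)$ exactly when the source has a uniform mistake bound on the disagreement sets $\{b\ne b_0\}$. The condition on $d$ cannot be dropped.

**Example 3.6.** Let $\mathcal X$ be the set of finite binary strings. For an infinite binary string $\alpha$, let both $s_\alpha$ and $b_\alpha$ map each prefix of $\alpha$ to the next bit of $\alpha$. On all other strings, let $s_\alpha=1$ and $b_\alpha=0$.

On the set $\{b_\alpha=1\}$, a function $s_\beta$ can vanish only at the node where $\beta$ leaves $\alpha$. Hence $\Delta\le1$. But both classes shatter the tree of strings to every depth, so $R_T=T/2$.

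### 3.3 Removing the Logarithmic Factor

**Theorem 3.7.** *If $d<\infty$, then $R_T\le460\sqrt{dT}$ for every $T$.*

The base rule is the Standard Optimal Algorithm for the pair, as in [14, 16]. It keeps the subclasses $V\subseteq S$ and $A\subseteq B$ consistent with its training examples, and predicts a label $y$ maximizing $d(V_{x,y},A_{x,y})$. On a sequence realized by both classes each mistake lowers $d(V,A)$, so the rule makes at most $d$ mistakes.

For $J\subseteq\{1,\dots,T\}$, let $e^J_t$ be the prediction of this rule at $x_t$ after training on the rounds of $J$ that precede $t$.

> **Algorithm 3.8.** Let $d\ge1$ and $T=d2^n$. For $j=0,\dots,n$ put $\gamma_j=\frac12\,2^{(j-n)/2}$ and $\eta_j=\gamma_j/4$.
>
> - Draw $I_j\subseteq\{1,\dots,T\}$ by including each round independently with probability $2^{j-n}$. Let $\mathcal J_j$ be the family of subsets of $I_j$ with at most $d$ elements.
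> - For a tuple $(J_0,\dots,J_j)\in\mathcal J_0\times\dots\times\mathcal J_j$, write $e^i=e^{J_i}$. Set $f^{-1}=0$, $f^0=e^0$ and, for $1\le i\le j$,
> $$f^i_t=\begin{cases}f^{i-1}_t&\text{if }e^i_t=e^{i-1}_t,\\(1-\gamma_i)e^i_t+\gamma_ie^{i-1}_t&\text{otherwise.}\end{cases}$$
> The *increment* of the tuple is $g^j_t=f^j_t-f^{j-1}_t$. Its initial weight is $1$.
> - In round $t$, let $z^j_t$ be the weighted average of the increments of the tuples of level $j$. Put $z_t=\sum_jz^j_t$, and let $p_t$ be the point of $[0,1]$ nearest to $z_t$.
> - Put $\xi_t=\operatorname{sign}(y_t-z_t)$. Multiply the weight of each tuple of level $j$ by $1+\eta_j\xi_tg^j_t$.

**Remark 3.9.** The proof in Section 5.2 uses only the mistake bound of the base rule on subsequences of the rounds where the benchmark is correct. Theorem 3.7 therefore also holds for the partial hypotheses allowed in [14], where an undefined value counts as a mistake. For the same reason it holds for agnostic online learning of a partial binary class [2] of Littlestone dimension $d$.

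## 4 Proofs of Theorems 2.2 and 2.5

Throughout this section we fix an admissible sequence, a source $s\in S$ that realizes it, and a benchmark $b\in B$.

### 4.1 Aggregation around the Anchor

**Lemma 4.1.** *For every expert $e$, Algorithm 2.3 satisfies*

$$
G(p)\ge\sum_t\log_{1+\eta}(1+\eta\sigma_te_t)-\log_{1+\eta}\frac1{\pi_e}.
$$

*Proof.* If the final weight of $e$ is zero, the right side is $-\infty$. Otherwise the total weight stays positive. It starts at $1$ and is multiplied in round $t$ by $1+\eta\sigma_tq_t$. Since $1-a\le(1+a)^{-1}$ for $a\ge0$,

$$
1+\eta\sigma_tq_t\le(1+\eta q_t)^{\sigma_t}=(1+\eta)^{\sigma_tp_t}.
$$

The final total weight is thus at most $(1+\eta)^{G(p)}$. It is also at least $\pi_e\prod_t(1+\eta\sigma_te_t)$. Take logarithms. ∎

### 4.2 Proof of Theorem 2.2

Define an expert for each $J\subseteq\{1,\dots,T\}$ with $|J|\le D$. It starts from $(V,A)=(S,B)$ and computes in round $t$ the vote

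$$
v=\mathbf 1\big[D(V_{x_t,0},A)<D(V,A)\big].
$$

It predicts $v$ if $t\notin J$ and $1-v$ if $t\in J$. It then replaces $V$ by $V_{x_t,y_t}$. If $t\in J$ and $y_t=1$, it also replaces $A$ by $A_{x_t,1}$. There are at most $(T+1)^D$ experts.

For nonempty $V$ and $A$, Definition 2.1 gives

$$
v=0\quad\Longrightarrow\quad D(V_{x_t,1},A_{x_t,1})<D(V,A), \tag{2}
$$

since otherwise $x_t$ would witness $D(V,A)\ge D(V,A)+1$.

Construct a set $J$ by running this process and including $t$ exactly when

$$
(v=1,\ y_t=0)\qquad\text{or}\qquad(v=0,\ y_t=b(x_t)=1).
$$

Then $s\in V$ and $b\in A$ at all times, so $D(V,A)\ge0$. Every round of $J$ lowers $D(V,A)$, in the first case by the definition of $v$ and in the second by (2). Hence $|J|\le D$, and $J$ is one of the experts.

Its predictions satisfy $y_tb(x_t)\le e_t\le y_t$. Lemma 4.1 with $\eta=1$ and the uniform prior gives

$$
G(p)\ge\sum_te_t-D\log_2(T+1)\ge\sum_ty_tb(x_t)-D\log_2(T+1).
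$$

Substituting this into $L(p)=\sum_ty_t-G(p)$ proves the theorem. ∎

### 4.3 Proof of Theorem 2.5

Run the process of Algorithm 2.6, and put $h$ in $J$ exactly when $b$ is correct at the $h$-th abstention. Again $s\in V$ and $b\in A$ at all times. By the definition of $K$ we have $r(S,B)\le K$. So $r(V,A)$ and $D(V,A)$ are nonincreasing, with values in $\{0,\dots,K\}$ and $\{0,\dots,D\}$ respectively.

Call a round with example $(x,y)$ *exceptional* if it has one of the following types:

- (a) $v=1$ and $y=0$;
- (b) $u=1$, $v=0$ and $y=b(x)=1$;
- (c) $u=1$, $v=0$ and $y=b(x)=0$;
- (d) $u=0$ and $y=b(x)=1$.

**Lemma 4.2.** *There are at most $M$ exceptional rounds. Every abstention at which $b$ is correct is exceptional.*

*Proof.* A round of type (a) lowers $D(V,A)$ by the definition of $v$. Rounds of types (b) and (c) are abstentions at which $b$ is correct, so $A$ is replaced by $A_{x,y}$. Type (b) then lowers $D(V,A)$ by (2), and type (c) lowers $r(V,A)$ by the definition of $u$. These three types account for at most $D+K$ rounds.

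Suppose that $m=K+1$ rounds $t_1<\dots<t_m$ of type (d) all begin with the same value $k$ of $r$. Let $(V^j,A^j)$ be the state at the start of round $t_j$. Both $s\in V^1$ and $b\in A^1$ equal $1$ at $x_{t_1},\dots,x_{t_m}$. Since $u=0$ in round $t_j$,

$$
r\big((V^j)_{x_{t_j},0},\,(A^j)_{x_{t_j},0}\big)\ge k.
$$

We have $A^j\subseteq A^1$. Moreover, every member of $V^j$ belongs to $V^1$ and equals $1$ at $x_{t_1},\dots,x_{t_{j-1}}$. By monotonicity these $m$ instances satisfy Definition 2.4 for $(V^1,A^1)$. This gives $r(V^1,A^1)\ge k+1$, a contradiction.

So each of the $K+1$ values of $r$ allows at most $K$ rounds of type (d). The total is at most $D+K+K(K+1)=M$.

Finally, consider an abstention at which $b$ is correct. If $(u,v)=(1,0)$, it has type (b) or (c). If $(u,v)=(0,1)$, it has type (a) or (d). ∎

In particular $|J|\le M$, so $J$ is one of the experts. Let $e_t$ be its predictions and $H$ its number of abstentions. Define its surplus in round $t$ by

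$$
\delta_t=\log_{3/2}\big(1+\sigma_te_t/2\big)-\sigma_tb(x_t).
$$

We always have $\delta_t\ge-2$, since $\log_{3/2}2<2$. In a round that is not exceptional there are three possibilities.

- If $u=v=1$, then $y_t=1$, and $\delta_t=1-b(x_t)\ge0$.
- If $u=v=0$, then $y_tb(x_t)=0$, and $\delta_t=-\sigma_tb(x_t)\ge0$.
- If $u\ne v$, then $b$ is wrong by Lemma 4.2. Hence $\delta_t$ equals $\log_{3/2}(5/4)$ or $1+\log_{3/2}(3/4)$. Both numbers exceed $1/4$.

Consequently,

$$
\sum_t\delta_t\ge\frac{H-M}4-2M. \tag{3}
$$

It remains to bound the cost of the prior. A set of $j$ positive integers is determined by its $j$ successive gaps, counted from zero, and its maximum is their sum. Since $\sum_{a\ge1}(10/11)^a=10$, the normalizing constant of $\pi$ is $\sum_{j=0}^M10^j\le11^M$. Using $\max J\le H$, we obtain

$$
\log_{3/2}\frac1{\pi_J}\le H\log_{3/2}\frac{11}{10}+M\log_{3/2}11\le\frac H4+6M. \tag{4}
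$$

Insert (3) and (4) into Lemma 4.1. The terms containing $H$ cancel, and $G(p)\ge G(b)-9M$. ∎

## 5 Remaining Proofs

### 5.1 Proof of Theorem 3.1

Since $d\le D$, the four conditions are exclusive and exhaustive. The upper bounds follow from the constant prediction $1/2$ and from Theorems 3.7, 2.2 and 2.5. The empty sequence gives $R_T\ge0$.

For the other lower bounds, we draw the labels as independent fair coins. The instances and the stopping time will depend only on past labels, and the sequence will always be admissible. Every learner then has $\mathbb E\,G(p)=0$, and so

$$
R_T\ge\mathbb E\max_{b\in B}G(b).
$$

The maximum is nonnegative, because $G(b_0)=0$.

**Case $d=\infty$.** Walk down a tree of depth $T$ shattered by both classes. Some benchmark realizes the branch. Its gain is $\sum_ty_t$, which has mean $T/2$.

**Case $D=\infty$.** Walk down a tree witnessing $D\ge T$. Some benchmark equals $1$ at all positive examples, so its gain is at least $\sum_t\sigma_t$. By Khintchine's inequality,

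$$
R_T\ge\mathbb E\Big(\sum_t\sigma_t\Big)_+=\frac12\,\mathbb E\Big|\sum_t\sigma_t\Big|\ge\sqrt{T/8}.
$$

**Case $K=\infty$.** Fix $m$, and recall that $r_m(S,B)\ge T$. Starting from $(S,B)$, we maintain a pair $(V,A)$. At the start of each run it has the following properties, where $Z$ is the number of zeros drawn so far:

- every member of $V$ realizes the past examples;
- every member of $A$ vanishes at the past negative examples;
- $r_m(V,A)\ge T-Z$.

While rounds remain we have $T-Z\ge1$. Present in order the instances $x_1,\dots,x_m$ witnessing the third property. If the first zero occurs at $x_j$, pass to $(V^{(j)},A_{x_j,0})$ and begin a new run. This preserves the three properties. Stop when a run receives $m$ ones, or after $T$ rounds. By Definition 2.4 the sequence is admissible.

If a run is completed, its benchmark equals $1$ at $m$ positive examples and $0$ at all negative ones. Its gain is then at least $m$. A run is completed whenever the $T$ coins contain $m$ consecutive ones. Looking at disjoint blocks of $m$ coins, we obtain

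$$
R_T\ge m\Big(1-(1-2^{-m})^{\lfloor T/m\rfloor}\Big).
$$

For large $T$, take $m=\lfloor\log_2T-2\log_2\log_2T\rfloor$. Then $2^{-m}\lfloor T/m\rfloor\to\infty$, and the bound is $(1-o(1))\log_2T$. ∎

### 5.2 Proof of Theorem 3.7

If $d=0$, the untrained base rule is correct wherever the source and the benchmark agree, so $R_T=0$. If $T\le d$, then $R_T\le T/2\le\sqrt{dT}$. Since $R_T$ is nondecreasing and $325\sqrt2<460$, it suffices to prove $R_T\le325\sqrt{dT}$ for $T=d2^n$ and $d\geq1$.

Fix an admissible sequence and $b\in B$. Call a round *good* if $b$ is correct in it. All expectations below are over the sets $I_j$.

**Choice of the chain.** For each $j$, construct $J_j$ by scanning the rounds in order. Include $t$ if it is good, belongs to $I_j$, and the base rule trained on the rounds already included errs at $t$.

The base rule errs at every example of the subsequence $J_j$, and both classes realize this subsequence. Hence $|J_j|\le d$ and $J_j\in\mathcal J_j$. From now on $e^j$, $f^j$ and $g^j$ refer to these sets.

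Let $m_j$ be the number of good rounds with $e^j_t\ne y_t$. The prediction $e^j_t$ is independent of the event $t\in I_j$. Therefore $2^{j-n}\,\mathbb E\,m_j=\mathbb E|J_j|$, and

$$
\mathbb E\,m_j\le d\,2^{n-j}. \tag{5}
$$

Let $N_j=\prod_{i\le j}|\mathcal J_i|$ be the number of tuples of level $j$. We have

$$
\mathbb E|\mathcal J_i|=\sum_{k\le d}\binom Tk2^{(i-n)k}\le\sum_{k\le d}\frac{(d2^i)^k}{k!}\le2^{id}\exp(d).
$$

Jensen's inequality gives $\mathbb E\ln|\mathcal J_i|\le d(i+1)$, and thus

$$
\mathbb E\ln N_j\le d\binom{j+2}2. \tag{6}
$$

**Aggregation of the increments.** The total weight of level $j$ starts at $N_j$ and is multiplied by $1+\eta_j\xi_tz^j_t$ in round $t$. Compare it with the weight of the chosen tuple. Since $a-a^2\le\ln(1+a)\le a$ for $|a|\le1/2$, we obtain

$$
\sum_t\xi_t(g^j_t-z^j_t)\le\frac{\ln N_j}{\eta_j}+\eta_j\sum_t(g^j_t)^2.
$$

Also, since $f^n_t=\sum_jg^j_t$,

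$$
|p_t-y_t|\le\xi_t(y_t-z_t)\le|f^n_t-y_t|+\sum_{j=0}^n\xi_t(g^j_t-z^j_t).
$$

Together these inequalities give

$$
L(p)\le\sum_tc_t+\eta_0T+\sum_{j=0}^n\frac{\ln N_j}{\eta_j},\qquad c_t:=|f^n_t-y_t|+\sum_{j=1}^n\eta_j(g^j_t)^2. \tag{7}
$$

**The gain from hedging.** We claim that in every round

$$
c_t\le1\qquad\text{and}\qquad c_t\le\mathbf 1[e^n_t\ne y_t]+\sum_{j=1}^n2\gamma_j\mathbf 1[e^{j-1}_t\ne y_t]. \tag{8}
$$

If $e^0_t=\dots=e^n_t$, then $c_t=\mathbf 1[e^n_t\ne y_t]$ and the claim holds. Otherwise let $j$ be the last level with $e^j_t\ne e^{j-1}_t$. Then $e^n_t=e^j_t$ and $f^n_t=(1-\gamma_j)e^j_t+\gamma_je^{j-1}_t$. The increments above level $j$ vanish, so the sum in the definition of $c_t$ is at most

$$
\sum_{i\le j}\eta_i\le\frac{\eta_j}{1-2^{-1/2}}\le\gamma_j.
$$

The labels are binary, so exactly one of $e^j_t$ and $e^{j-1}_t$ is wrong. If $e^j_t$ is wrong, then $c_t\le(1-\gamma_j)+\gamma_j=1$. If $e^{j-1}_t$ is wrong, then $c_t\le2\gamma_j\le1$. This proves (8).

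**Summation.** Apply the first bound of (8) in the $L(b)$ rounds that are not good, and the second in the good rounds. Using (5) and $d2^{n/2}=\sqrt{dT}$, we get

$$
\mathbb E\sum_tc_t\le L(b)+d+2\sqrt{dT}\sum_{j\ge1}2^{-j/2}\le L(b)+6\sqrt{dT}.
$$

Next, $\eta_0T=\sqrt{dT}/8$. Finally, by (6),

$$
\sum_{j=0}^n\frac{\mathbb E\ln N_j}{\eta_j}\le8\sqrt{dT}\sum_{j\ge0}\binom{j+2}22^{-j/2}=\frac{8\sqrt{dT}}{(1-2^{-1/2})^3}\le318.5\sqrt{dT}.
$$

Substituting into (7) gives $\mathbb E\,L(p)\le L(b)+325\sqrt{dT}$. The learner that predicts $\mathbb E\,p_t$ has loss exactly $\mathbb E\,L(p)$. ∎

### 5.3 Proof of Proposition 3.5

The description of $D$ by trees gives $d\le D$ and $\Delta\le D$. For the converse we assume $d<\infty$ and $D=\infty$, and prove $\Delta=\infty$.

**Splitting the benchmark class.** For $i,j\ge0$,

$$
D(V,A'\cup A'')\ge i+j\quad\Longrightarrow\quad D(V,A')\ge i\ \text{ or }\ D(V,A'')\ge j. \tag{9}
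$$

We use induction on $i$. For $i=0$, the first alternative holds if $A'$ is nonempty, and the second holds otherwise. For $i\ge1$, let $x$ witness the hypothesis and suppose that $D(V,A'')<j$. Monotonicity and the induction hypothesis give $D(V_{x,0},A')\ge i-1$ and $D(V_{x,1},A'_{x,1})\ge i-1$. Hence $D(V,A')\ge i$.

**Covered trees.** Call a tree *covered* for $(V,A)$ if $V$ shatters it and, for each branch, some $b\in A$ equals $1$ at all instances of that branch. We claim that there are finite numbers $N(a,k)$ such that every pair with $d(V,A)\le a$ and $D(V,A)\ge N(a,k)$ has a covered tree of depth $k$.

If $a=-1$ or $k=0$, take $N(a,k)=0$. Otherwise put $N=\max\{N(a-1,k),N(a,k-1)\}$ and $N(a,k)=2N+1$. By Definition 2.1 and (9), there are an instance $x$ and $c\in\{0,1\}$ with

$$
D(V_{x,1},A_{x,1})\ge N\qquad\text{and}\qquad D(V_{x,0},A_{x,c})\ge N.
$$

If $c=1$, both pairs have covered trees of depth $k-1$, and we join them under the root $x$. If $c=0$, one of the two pairs has mutual Littlestone dimension at most $a-1$, and so already has a covered tree of depth $k$. This proves the claim.

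**Thresholds on one branch.** We follow the extraction of thresholds from a shattered tree given in [3], observing that the extracted points lie on a single branch.

A *minor* is a tree obtained by repeatedly replacing a subtree by one of its two child subtrees. A minor of a shattered tree is shattered. If the internal nodes of a tree of depth $i+j-1$ are coloured $0$ or $1$, it has a minor of depth $i$ and colour $0$, or one of depth $j$ and colour $1$. This follows by induction on $i+j$: if the root has colour $0$, apply the statement for $(i-1,j)$ to both children, and argue symmetrically for colour $1$.

Start with a covered tree for $(S,B)$ of depth $2^n-1$ and with $V=S$. For $i=1,\dots,n$ do the following.

1. Choose any $s_i\in V$, and colour each node $x$ of the current tree by $s_i(x)$.
2. Take a monochromatic minor of depth $2^{n-i}$. Let $x_i$ be its root and $c_i$ its colour.
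3. Pass to its subtree below the edge $1-c_i$, and replace $V$ by $V_{x_i,1-c_i}$.

The new tree has depth $2^{n-i}-1$ and is shattered by the new $V$, so the process can continue. By construction, $s_i(x_j)=c_i$ for $j\ge i$ and $s_i(x_j)=1-c_j$ for $j<i$.

The points $x_1,\dots,x_n$ lie on one branch of the original tree, and hence in one set $\{b=1\}$. Keep at least $n/2$ indices with the same colour. On the corresponding points, the corresponding functions are distinct thresholds. Binary search among them gives $\Delta\ge\lfloor\log_2(n/2)\rfloor$, and $n$ is arbitrary. ∎

## 6 Related Work

**Abstention and fast rates.** The use of midpoints to offset the cost of aggregation, followed by learning the labels on the disagreement set, is due to Bousquet and Zhivotovskiy [6]. The combinatorial diameter comes from Ben-David and Urner [5], and slow rates under deterministic labels were first shown by Kääriäinen [15].

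Neu and Zhivotovskiy [18] proved that a discounted abstention gives regret independent of $T$ for finitely many experts. In our model there is no discount, and the usual reduction produces a number of experts that grows with $T$. Theorem 3.1 shows exactly when the resulting logarithm is necessary. Recent work on online abstention [17, 21] counts abstentions separately from mistakes and concerns a different objective.

**Origin of the tools.** Experts that guess the mistake rounds of a base rule are due to Ben-David, Pál and Shalev-Shwartz [4]. The version that trains on true labels appears in [12]. Lower bounds from random labels are standard [4]. The Prod update is from [8], and it was used relative to a fixed baseline in [10, 19]. Trading false positives against false negatives, which underlies the vote $u$, is familiar from apple tasting [13]. The extraction of thresholds goes back to Shelah [20].

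**Optimal agnostic regret.** Forecasters that aggregate increments at several scales appear in [7, 11]. Alon et al. [1] removed the logarithm for total Littlestone classes by chaining randomized covers, and the sampled rounds in Algorithm 3.8 are in that spirit.

Their theorem does not give Theorem 3.7, because $B$ may have infinite Littlestone dimension when $d$ is finite. Nor can one in general replace a partial class of finite Littlestone dimension by a total one of finite dimension [9]. The additional step here is the hedge behind (8).

**Scope.** Our algorithms are not claimed to be computationally efficient. Theorem 3.1 determines the order of growth in $T$ for each pair, but not the leading constant. Its last two cases use a benchmark that is defined everywhere. We do not know whether partial benchmark classes can produce further rates.
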